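\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\xh}{\hat x}
\newcommand{\bsig}{\bar\Sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rt}{\widetilde R}
\newcommand{\St}{\widetilde S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
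\newcommand{\cV}{\mathcal V}
\newcommand{\tot}[1]{\big\langle #1\big\rangle}

\title{The Value of Feedback Under Action-Dependent Observations\\ Has an Infinite-Order Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the control input also sets the strength of the measurement, the total benefit of feedback may stay bounded or grow linearly with the horizon $T$. We determine its size. For linear-quadratic control with bilinear observations, we prove that the optimal policy improves on the best open-loop policy by $T\exp(-\kappa/\sqrt\eps)$, up to constant factors and a bounded additive term. Here $\eps>0$ is the relative excess of the measurement precision over a critical value, $\kappa$ is given by an explicit formula, and the bounds are uniform in $T$ and $\eps$. The result holds for every nondegenerate scalar system and for almost every system in every dimension. Near the critical value, the regret of certainty-equivalent control obeys the same law. We construct a policy that attains the optimal order by slowly varying its gain over an exponentially wide range of amplitudes. In contrast, a fixed gain with probes of a fixed size earns at most $\exp(-c/\eps)$ per step, however the probes are timed. The proofs use matching sub- and supersolutions of the Bellman equation, obtained from a Riccati equation whose independent variable is the logarithm of the size of the state estimate.
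\end{abstract}

\section{Introduction}

A controller whose actions influence its measurements has to pay for the information it uses \citep{bar1974}. A basic model of this dual effect is linear-quadratic control with the bilinear observation $y_t=u_t^\top Cx_t+z_t$. The posterior remains Gaussian, but the separation principle fails and the cost-to-go is nonconvex \citep{sattar2025}. Optimal controllers have been computed for certain two-stage problems \citep{sattar2025}, and longer horizons have been treated by numerical planning \citep{cao2026}.

The closest work to ours is that of \citet{mz2026}, who compare open-loop (OL), certainty-equivalent (CE), and optimal control in the scalar model. They introduce an information strength $q$, proportional to the measurement precision, and thresholds $q_1<q_2<q_3<q_4$. Feedback is worth $O(1)$ when $q<q_1$ and $\Omega(T)$ when $q>q_2$, and CE misses this linear gain when $q_2<q<q_3$. Their lower bound comes from adding probes of a fixed size to CE. The range $[q_1,q_2]$ and multivariate systems are left open.

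Locating the transition would not by itself tell us when OL or CE is an adequate benchmark. A gap of $gT$ is invisible before time $1/g$, so one needs to know the rate $g$, and which policies achieve it. We answer both questions. Let $\eps$ be the relative excess of the measurement precision over a critical value, which is defined by a linear matrix inequality.

\begin{enumerate}
\item For every nondegenerate scalar system and almost every multivariate system, the optimal advantage over OL is of order $Te^{-\kappa/\sqrt\eps}$, up to a bounded term, for all $T$ and all $\eps>0$. It is bounded for $\eps\le0$. We give $\kappa$ explicitly. The rate vanishes faster than every power of $\eps$, so the transition is of \emph{infinite order}. For small $\eps$, the gap between optimal and CE control satisfies the same bounds.
\item Near the transition, we construct a stationary policy whose long-run advantage is within a constant factor of the optimum. Its gain changes slowly across about $\kappa/(2\sqrt\eps)$ logarithmic scales of the state estimate.
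\item We show that tuning a fixed gain and a fixed probe size cannot replace this construction. Such policies earn at most $e^{-c/\eps}$ per step, an exponentially small fraction of the optimum.
\end{enumerate}
Table~\ref{tab} collects these rates.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|c}
\hline
Policy & $\eps\le0$ & small $\eps>0$\\ \hline
Certainty equivalence & $0$ & $0$\\
Best fixed gain with fixed-size probes & $0$ & at most $e^{-c/\eps}$\\
Multiscale probing (Section~\ref{sec:policy}) & -- & $\Theta(e^{-\kappa/\sqrt\eps})$\\
Optimal & $0$ & $\Theta(e^{-\kappa/\sqrt\eps})$\\ \hline
\end{tabular}
\caption{Long-run advantage per step over open-loop control.}
\label{tab}
\end{table}

Thresholds below which information is not worth acquiring also occur when information is priced directly \citep{fox2016}. In an episodic problem with an unknown control gain, \citet{jia2026} finds a sharp critical law at such a threshold, a fourth power with a logarithmic correction. We know of no earlier infinite-order law in dual control. The form $\exp(-\kappa/\sqrt\eps)$ is familiar from fronts with a cutoff \citep{brunet1997} and killed branching random walks \citep{gantert2011}. In physics it is explained by the collision of two fixed points of a flow in scale \citep{kaplan2009}, and that picture guides our construction. We also use perturbed test functions \citep{kushner1984}, matrix inequalities for indefinite stochastic linear-quadratic control \citep{aitrami2000}, and the contraction of exterior products from the theory of quantum trajectories \citep{benoist2019}. We prove the versions that we need.

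\section{Preliminaries}

\paragraph{Notation.}
We write $|x|$ for the Euclidean norm, $\mathbb S^n$ for the real symmetric $n\times n$ matrices, $|x|_Y^2=x^\top Yx$ for $Y\in\mathbb S^n$, and $\rho(\cdot)$ for the spectral radius. The letter $Z$ denotes a standard Gaussian variable. Constants in $O(\cdot)$, $\Theta(\cdot)$ and $\lesssim$ may depend on the system, but never on the precision, the horizon, or the policy.

\paragraph{Problem setting.}
We use the model of \citet{mz2026}. The state $x_t\in\R^n$, action $u_t\in\R^p$ and observation $y_t\in\R$ satisfy
\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=u_t^\top Cx_t+z_t .
\]
The variables $x_0\sim\mathcal N(\mu,\bsig)$, $w_t\sim\mathcal N(0,\Sigma_w)$ and $z_t\sim\mathcal N(0,1/s)$ are independent. We assume $\rho(A)<1$, $\Sigma_w\succ0$ and $\bsig=A\bsig A^\top+\Sigma_w$. The stage cost $c(x,u)=|x|_Q^2+|u|_R^2+2u^\top Sx$ is positive definite. A \emph{system} is a tuple $(A,B,C,\Sigma_w,Q,R,S,\mu)$. We fix the system and vary the \emph{precision} $s>0$.

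\paragraph{Policies and objectives.}
A policy chooses $u_t$ measurably with respect to $\cF_t=\sigma(u_j,y_j:j<t)$. Its cost is $J_T(\pi)=\sum_{t=0}^T\E\,c(x_t,u_t)$, and its advantage over $\pi'$ is
\[
R_T(\pi,\pi')=J_T(\pi')-J_T(\pi).
\]
It suffices to consider policies with square-integrable actions, since all others have infinite cost.

\paragraph{Benchmark policies.}
We write $J_T(\pi^\star)$ for the infimum of $J_T$ over all policies. The policy $\pi^{OL}$ is the best deterministic action sequence. The policy $\pi^{CE}$ plays $K^{CE}_t\xh_t$, where $\xh_t=\E[x_t\mid\cF_t]$ and $K^{CE}_t$ is the optimal gain of the fully observed problem with horizon $T$.

\section{Linear-Gaussian Control Near the Critical Precision}

\subsection{Overview of the Main Results}

Section~\ref{sec:critical} defines a class of \emph{regular} systems and, for each of them, constants $s_*,\kappa\in(0,\infty)$. Throughout,
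\[
\eps=s/s_*-1 .
\]

\begin{theorem}[Critical Law]\label{thm:main}
For every regular system there are $c_1,c_2,\eps_0>0$ such that the following hold for all $T\ge0$.
\begin{enumerate}[label=(\alph*)]
\item If $\eps\le0$, then $R_T(\pi^\star,\pi^{OL})\le c_2$ and $R_T(\pi^\star,\pi^{CE})\le c_2$.
\item If $\eps>0$, then
\[
c_1Te^{-\kappa/\sqrt\eps}-c_2\;\le\;R_T(\pi^\star,\pi^{OL})\;\le\;c_2Te^{-\kappa/\sqrt\eps}+c_2 .
\]
\item If $0<\eps\le\eps_0$, the bounds in (b) also hold for $R_T(\pi^\star,\pi^{CE})$.
\end{enumerate}
\end{theorem}

Both gaps therefore stay bounded up to horizons of order $e^{\kappa/\sqrt\eps}$. The transition is also very wide. At $\eps=(\tau/\log T)^2$ with $\tau>\kappa$, both gaps are $\Theta(T^{1-\kappa/\tau})$. Every growth exponent in $(0,1)$ thus occurs at a distance of order $1/\log^2T$ from the critical precision.

\begin{theorem}[Fixed-Gain Probing]\label{thm:fixed}
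For every regular system there are $c_3,\eps_0>0$ with the following property. Let $0<\eps\le\eps_0$, $K'\in\R^{p\times n}$ and $\alpha\ge0$. Let $\pi$ play $u_t=K'\xh_t+\zeta_t$, where $(\zeta_t)_{t\ge0}$ is any adapted process with $|\zeta_t|\in\{0,\alpha\}$. Then
\[
\limsup_{T\to\infty}\frac{R_T(\pi,\pi^{OL})}{T}\le e^{-c_3/\eps}.
\]
\end{theorem}

The gain, the probe size, and the rule for the times and directions of the probes may all depend on $\eps$. The class includes the infinite-horizon version of the probing policy of \citet{mz2026}.

\subsection{Kalman Filtering}

Let $\Sigma_t=\operatorname{Cov}(x_t\mid\cF_t)$ and $\Delta_t=\bsig-\Sigma_t$. In innovation form, the Kalman filter \citep[Lemma~1]{sattar2025} starts from $\xh_0=\mu$, $\Delta_0=0$ and reads
\begin{equation}\label{eq:filter}
\xh_{t+1}=A\xh_t+Bu_t+h_tZ_t,\quad
\Delta_{t+1}=A\Delta_tA^\top+h_th_t^\top,\quad
h_t=\frac{\sqrt s\,A\Sigma_tC^\top u_t}{(1+s|C^\top u_t|^2_{\Sigma_t})^{1/2}} .
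\end{equation}
Here $Z_t$ is standard Gaussian, $\cF_{t+1}$-measurable and independent of $\cF_t$. Define
\[
L=A\bsig C^\top,\qquad d_t=h_t-\sqrt s\,Lu_t .
\]
When recent actions are small, $d_t$ is of third order. The estimate then behaves like a fully observed state whose noise is proportional to the action.

\subsection{The Critical Loop and the Constant $\kappa$}\label{sec:critical}

Let $G=Q+A^\top GA$, $\Rt=R+B^\top GB$ and $\St=S+B^\top GA$. Define the quadratic forms
\begin{align*}
r(x,u)&=-|u|^2_{\Rt}-2u^\top\St x=|x|_G^2-|Ax+Bu|_G^2-c(x,u),\\
\cM_{s,W}(x,u)&=|x|_W^2-|Ax+Bu|_W^2-s|Lu|_W^2-r(x,u).
\end{align*}
The reward $r$ is the saving from playing $u$ once instead of never acting. Call $W\in\mathbb S^n$ \emph{feasible at $s$} if $\cM_{s,W}\ge0$, and set
\[
s_*=\sup\{s\ge0:\text{some $W$ is feasible at $s$}\}.
\]

\begin{lemma}\label{lem:critical}
Suppose that $(A,L)$ is controllable and $\St\ne0$. Then $0<s_*<\infty$, and among the matrices feasible at $s_*$ there is one of minimal trace. For any such $W$ there are $K\in\R^{p\times n}$ and $N\succeq0$ with
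\begin{equation}\label{eq:square}
\cM_{s_*,W}(x,u)=|u-Kx|_N^2 .
\end{equation}
Put $D=A+BK$, $H=\sqrt{s_*}\,LK$ and $\cL Y=D^\top YD+H^\top YH$ for $Y\in\mathbb S^n$. If $N\succ0$, then $\rho(\cL)=1$.
\end{lemma}

\begin{definition}
A system is \emph{regular} if it satisfies the hypotheses of Lemma~\ref{lem:critical} and, for some $W$ as in that lemma,
\begin{enumerate}[label=(R\arabic*),leftmargin=3.5em,itemsep=0pt]
\item $N\succ0$;
\item $\ker LK=\ker K$;
\item no subspace of $\mathbb S^n$ other than $0$ and $\mathbb S^n$ is invariant under both $Y\mapsto D^\top YD$ and $Y\mapsto H^\top YH$.
\end{enumerate}
\end{definition}

We call the random matrix $M=D+ZH$ the \emph{critical loop}, and write $\Pi_k$ for a product of $k$ independent copies. For a regular system, Lemma~\ref{lem:perron} gives $U,X\succ0$ with
\[
\cL U=U,\qquad DXD^\top+HXH^\top=X,\qquad \tr(UX)=1 .
\]
Let $J=B^\top UD+\sqrt{s_*}\,L^\top UH$ and, for any $x$ with $|x|_U=1$,
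\[
a=\tr(H^\top WHX),\qquad b=\tr(J^\top N^{-1}JX),\qquad
v=\lim_{k\to\infty}\frac1k\,\E\big[|\Pi_kx|_U^2\log|\Pi_kx|_U\big].
\]
Lemmas~\ref{lem:perron} and~\ref{lem:poisson} show that these numbers are well defined and positive. The constant in Theorem~\ref{thm:main} is
\begin{equation}\label{eq:kappa}
\kappa=\frac{2\pi v}{\sqrt{ab}}\qquad(\pi=3.14\ldots).
\end{equation}

\begin{proposition}\label{prop:regular}
For all $n$ and $p$, Lebesgue-almost every system is regular. When $n=p=1$, every system with $AC\St\ne0$ is regular, and
\[
K=-\frac{2\St}{\Rt},\qquad s_*=\frac{1-D^2}{L^2K^2},\qquad
\kappa=\frac{2\pi\sqrt{1-A^2}\;\E[M^2\log|M|]}{(1-AD)\sqrt{1-D^2}},\qquad M\sim\mathcal N(D,1-D^2).
\]
\end{proposition}

Appendix~\ref{app:loop} proves Lemma~\ref{lem:critical} and Proposition~\ref{prop:regular}. In the scalar model, the information strength of \citet{mz2026} is $q=sL^2K_\infty^2$, where $K_\infty$ is the stationary CE gain. The condition $AC\St\ne0$ says that $q>0$. Their numerical example has $A=0.8$, $B=C=Q=R=\Sigma_w=1$ and $S=0$, so that $q_1\approx0.077$ and $q_2\approx0.218$. Our formulas place the transition at $q\approx0.133$, with $\kappa\approx1.13$.

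\section{Results}

We now fix a regular system and choose state coordinates in which $U=I$. Then $\E|Mx|^2=|x|^2$ for all $x$. We put $K_1=N^{-1}J$.

\subsection{Regret Decomposition}

For a process $(F_t)$ and a given $k$, write $\langle F\rangle=\sum_{t<k}\E F_t$. Define
\[
\cA_k=\tot{r(\xh,u)},\qquad \cS_k=\tot{s|Lu|_W^2-|h|_W^2},\qquad
\omega_t=|\xh_t|+|u_t|,\qquad \phi(y)=\frac{y^4}{1+y^2}.
\]

\begin{proposition}\label{prop:decomp}
For every policy and every $s>0$, we have $\cS_k\ge0$ and
\begin{gather}
\cA_{T+1}-O(1)\le R_T(\pi,\pi^{OL})\le\max_{0\le k\le T}\cA_k+O(1),\label{eq:reduce}\\
\cA_k=|\mu|_W^2-\E|\xh_k|_W^2+\tot{\eps s_*|Lu|_W^2-|u-K\xh|_N^2}-\cS_k .\label{eq:decomp}
\end{gather}
If $0\le\eps\le1$, then also
\begin{equation}\label{eq:coercive}
\tot{\phi(\omega)}\lesssim1+\cS_k+\tot{\phi(|u-K\xh|)} .
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:filter}. By \eqref{eq:decomp}, each unit of control energy earns $O(\eps)$. Against this, the policy pays for leaving the gain $K$ and for saturating the filter.

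\subsection{Optimal-Control Advantage}

\begin{proposition}\label{prop:upper}
For small $\eps>0$, every policy satisfies $\cA_k\lesssim1+ke^{-\kappa/\sqrt\eps}$ for all $k$.
\end{proposition}

The proof is in Appendix~\ref{app:upper}. Informally, the exponent arises as follows. The critical loop conserves the energy $\E|\xh_t|^2$, but concentrates it on ever rarer and larger values. The energy travels along the axis $\ell=\log|\xh|$ at speed $v$, until saturation destroys it near $\ell=0$. A good policy must therefore create energy at small scales and remove it at large scales. It must do so gently, because deviations from $K$ are charged quadratically.

Consider a value function close to $|x|_W^2+\theta(\log|x|)|x|^2$. The best gain is then close to $K+\theta K_1$, and to leading order the Bellman equation becomes
\begin{equation}\label{eq:flow}
v\,\theta'(\ell)=-a\eps-b\,\theta(\ell)^2 .
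\end{equation}
For $\eps>0$ this equation has no fixed point. Its solutions pass from positive to negative values of order one over a length $\pi v/\sqrt{ab\eps}+O(1)=\kappa/(2\sqrt\eps)+O(1)$. Probes must be injected this many scales below saturation, and the advantage per step is of the order of their squared size.

\subsection{Multiscale Probing Policy}\label{sec:policy}

The policy $\pi^{MS}$ uses a small constant radius $m_1$ and a radius $m_0=\Theta(e^{-\kappa/(2\sqrt\eps)})$. It also uses constants $\gamma_0,\gamma_1>0$, a unit vector $u^\circ$ with $Lu^\circ\ne0$, and a bounded decreasing solution $\theta$ of a perturbation of \eqref{eq:flow}. Finally, it uses a set $\mathcal O$ whose complement is bounded and contains the ball of radius $m_1$. At each step it acts as follows.
\begin{enumerate}
\item \emph{Probe.} If $|\xh_t|\le\gamma_0m_0$, play $u_t=\gamma_1m_0u^\circ$.
\item \emph{Rest.} If $\xh_t\in\mathcal O$, play $u_t=0$.
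\item \emph{Steer.} Otherwise, play $u_t=\big(K+\theta(\log|\xh_t|)K_1\big)\xh_t$.
\end{enumerate}

\begin{proposition}\label{prop:lower}
There is $c>0$ such that, for small $\eps>0$, the parameters can be chosen so that $\pi^{MS}$ satisfies $\cA_k\ge cke^{-\kappa/\sqrt\eps}-O(1)$ for all $k$.
\end{proposition}

Appendix~\ref{app:lower} specifies the parameters and gives the proof.

\subsection{CE Advantage and the Critical Law}

\begin{proposition}\label{prop:ce}
We have $R_T(\pi^{CE},\pi^{OL})\ge0$ for all $s$, and $R_T(\pi^{CE},\pi^{OL})=O(1)$ for small $\eps>0$.
\end{proposition}

Appendix~\ref{app:fixed} proves this proposition together with Theorem~\ref{thm:fixed}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\eps\le0$, then \eqref{eq:decomp} gives $\cA_k\le|\mu|_W^2$. Part (a) follows from \eqref{eq:reduce} and Proposition~\ref{prop:ce}. For a small $\eps_0$ and $0<\eps\le\eps_0$, parts (b) and (c) follow from \eqref{eq:reduce} and Propositions~\ref{prop:upper}--\ref{prop:ce}.

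For $\eps>\eps_0$, the factor $e^{-\kappa/\sqrt\eps}$ lies between two positive constants. The upper bound in (b) holds because $J_T(\pi^{OL})=O(T+1)$. For the lower bound, note that $J_T(\pi^\star)$ is nonincreasing in $s$. Indeed, a controller can add independent noise to its observations, and some fixed realization of that noise does at least as well as the average. Hence the lower bound at $\eps_0$ applies.
\end{proof}

\begin{remark}[Separate sensing]\label{rem:separate}
Regularity cannot simply be dropped. Take $n=1$, $p=2$, $A\ne0$, $B=(0,1)$, $C=(1,0)^\top$, $Q=1$, $R=I$ and $S=0$. The first input only senses and the second only steers. The optimal advantage per step is then $\Theta(\eps^2)$ as $\eps\downarrow0$, as shown in Appendix~\ref{app:filter}.
\end{remark}

\section{Conclusion}

For regular systems with bilinear observations, we found the value of feedback up to constant factors and a bounded term, at every noise level and horizon. It sets in with an essential singularity, and near the onset a fixed gain with fixed-size probes captures almost none of it. We have not classified the critical laws of the null set of nonregular systems. It also remains open whether the ratio of the optimal rate to $e^{-\kappa/\sqrt\eps}$ converges as $\eps\downarrow0$.

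\appendix

\section{The Critical Loop}\label{app:loop}

We first construct the critical loop and show that regularity is generic. We then solve its Poisson equation, which will let us average out the direction of $\xh_t$. We use the Perron--Frobenius theorem in the following form: a linear map on $\mathbb S^n$ that preserves the positive semidefinite cone has an eigenvector in that cone whose eigenvalue is the spectral radius.

\subsection{Proof of Lemma~\ref{lem:critical}}
\begin{proof}
The form $\cM_{0,G}=c$ is positive definite, so $s_*>0$. Let $W$ be feasible at $s>0$. Taking $u=0$ gives $W\succeq A^\top WA$, and hence $W\succeq0$. Taking $x=0$ then gives $(A^jL)^\top WA^jL\preceq L^\top WL\preceq\Rt/s$ for all $j$. By controllability, $\|W\|\lesssim1/s$. If $s_*=\infty$, letting $s\to\infty$ in $\cM_{0,W}\ge\cM_{s,W}\ge0$ gives $r\le0$, which contradicts $\St\ne0$. So $s_*<\infty$, and the feasible set at $s_*$ is nonempty and compact.

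Let $W$ have minimal trace. Completing the square gives $\cM_{s_*,W}=|u-Kx|_N^2+|x|_Y^2$ with $N,Y\succeq0$. Then $W-Y$ is also feasible, so $Y=0$. This proves \eqref{eq:square}.

Now let $N\succ0$ and write $u=Kx+e$. If $\rho(\cL)<1$, solve $Y-\cL Y=I$. The form
\[
\cM_{s_*,W+tY}=|e|_N^2+t\big(|x|^2+O(|x||e|+|e|^2)\big)
\]
is positive definite for small $t>0$, contradicting the maximality of $s_*$. If $\rho=\rho(\cL)>1$, take $0\ne Y\succeq0$ with $\cL Y=\rho Y$. Young's inequality gives
\[
|Ax+Bu|_Y^2+s_*|Lu|_Y^2\ge\rho^{-1}|x|_{\cL Y}^2-O(|e|^2)=|x|_Y^2-O(|e|^2).
\]
So $W-tY$ is feasible for small $t>0$, contradicting the minimality of the trace.
\end{proof}

Comparing coefficients in \eqref{eq:square}, we obtain
\begin{equation}\label{eq:blocks}
W-A^\top WA=K^\top NK,\qquad \St=B^\top WA-NK,\qquad \Rt=N+B^\top WB+s_*L^\top WL .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:regular}}
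\begin{proof}
For fixed $(A,B,Q,\Sigma_w)$ with $A$ invertible, the map $(C,S,R)\mapsto(L,\St,\Rt)$ is an affine bijection. It therefore suffices to show that the nonregular data $(A,B,L,\St,\Rt)$ form a null set. The data space has dimension $d_0+d_1$, where $d_0=n^2+3np$ and $d_1=p(p+1)/2$. The hypotheses of Lemma~\ref{lem:critical} fail only on a null set. For the other conditions, we use that semialgebraic maps do not increase dimension \citep[Section~2.8]{bcr1998}.

Suppose that (R1) fails. Then the matrix of the form \eqref{eq:square} lies in $\mathbb S^{n+p}$ and has rank at most $p-1$. Such matrices form a set of dimension $np+d_1-n-1$. By \eqref{eq:blocks}, the data are a rational function of this matrix and $(A,B,L,s_*)$. They therefore lie in a set of dimension at most $d_0+d_1-n$.

Next, let $\mathcal Z$ be the set of $(A,B,L,K)\in\R^{d_0}$ for which either $\operatorname{rank}LK<\min(n,p)$, or the maps $Y\mapsto D^\top YD$ and $Y\mapsto(LK)^\top YLK$ together with the identity fail to generate the algebra of all linear maps on $\mathbb S^n$. Off $\mathcal Z$, both (R2) and (R3) hold. Each of the two conditions defines an algebraic set, and the first set is clearly proper. For the second, take $LK=\mathbf 1\mathbf 1^\top$ and a diagonal $D$ whose products $D_{ii}D_{jj}$, $i\le j$, are distinct. In the standard basis of $\mathbb S^n$, one map is diagonal with distinct eigenvalues and the other has no zero entry, so they generate all linear maps. Hence $\dim\mathcal Z\le d_0-1$.

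Multiplying $(A,B,L)$ by $t>0$ preserves $\mathcal Z$ and multiplies $\rho(\cL)$ by $t^2$. Thus the tuples $(A,B,L,K,s_*)\in\mathcal Z\times(0,\infty)$ with $\rho(\cL)=1$ form a set of dimension at most $d_0-1$. By \eqref{eq:blocks}, such a tuple and $N$ determine the data. So the data that satisfy (R1) but fail (R2) or (R3) lie in a set of dimension at most $d_0+d_1-1$.

Finally, let $n=p=1$ and $AC\St\ne0$. If $N=0$, then \eqref{eq:blocks} gives $W=0$ and $\Rt=0$, which is impossible. Conditions (R2) and (R3) are immediate. Lemma~\ref{lem:critical} gives $D^2+s_*L^2K^2=1$, so $K\ne0$. Evaluating \eqref{eq:square} at $u=Kx$ gives $\Rt K^2+2\St K=0$. This proves the formulas for $K$ and $s_*$. With $U=X=1$ we have $a=W(1-D^2)$, $JK=1-AD$ and $NK^2=W(1-A^2)$. Substituting in \eqref{eq:kappa} gives the formula for $\kappa$.
\end{proof}

\subsection{Lemmas}

\begin{lemma}\label{lem:perron}
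For a regular system, $H\ne0$, $W\succ0$, and the matrices $U,X\succ0$ exist. The map $\mathrm{id}-\cL$ has kernel $\R U$ and range $\{Y:\tr(YX)=0\}$. In particular, $1$ is an algebraically simple eigenvalue of $\cL$. Moreover, $a,b>0$.
\end{lemma}
\begin{proof}
We have $K\ne0$ because $\rho(\cL)=1>\rho(A)^2$. So $H\ne0$ by (R2). The matrices $D$ and $H$ have no common nontrivial invariant subspace $V$, since $\{Y:YV=0\}$ would violate (R3). The same then holds for $D^\top$ and $H^\top$.

The kernel of a positive semidefinite fixed point of $\cL$ is invariant under $D$ and $H$. A nonzero such fixed point is therefore positive definite, and likewise for the adjoint of $\cL$. This gives $U$ and $X$. If $\cL Y=Y$, choose $t$ so that $Y-tU$ is positive semidefinite and singular. Then $Y=tU$. This identifies the kernel, and the range follows by counting dimensions.

By \eqref{eq:blocks}, $\ker W=\bigcap_{j\ge0}\ker KA^j$. This is a proper subspace invariant under $D$ and $H$, so $W\succ0$ and $a>0$. If $b=0$, then $J=0$. In that case $u=Kx$ minimizes $|Ax+Bu|_U^2+s_*|Lu|_U^2$, with minimum $|x|_U^2$. Comparing with $u=0$ gives $|Ax|_U\ge|x|_U$ for all $x$, contradicting $\rho(A)<1$.
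\end{proof}

From now on $U=I$. Let $\cP f(x)=\E f(Mx)$. For $j=1,2$, let $\cH_j$ be the space of even functions on $\R^n$ that are homogeneous of degree two and lie in the H\"older space $C^\gamma$ of the unit ball for every noninteger $\gamma\in(0,j)$. Define the following members of $\cH_2$:
\[
g_1(x)=|Hx|_W^2,\qquad g_2(x)=|K_1x|_N^2,\qquad g_3(x)=\E\Big[|Mx|^2\log\frac{|Mx|}{|x|}\Big].
\]

\begin{lemma}\label{lem:poisson}
For each $g\in\cH_j$ there are $f\in\cH_j$ and $\bar g\in\R$ with
\begin{equation}\label{eq:poisson}
\cP f-f+g=\bar g\,|\cdot|^2 .
\end{equation}
If $g=|\cdot|_Y^2$, we may take $\bar g=\tr(YX)$ and $f$ a quadratic form of norm $O(\|Y\|)$. We have $(\bar g_1,\bar g_2,\bar g_3)=(a,b,v)$. Moreover, $v>0$ and $\max_{|x|=1}\E|\Pi_nx|<1$.
\end{lemma}
\begin{proof}
The quadratic case follows from Lemma~\ref{lem:perron}, and it covers $n=1$. For $n\ge2$ we first show that $\Pi_k$ is nearly of rank one, following the idea of \citet{benoist2019}.

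For orthonormal $x,y$, put $\tau_k(x,y)=\E|\Pi_kx\wedge\Pi_ky|$. Then
\[
\tau_k(x,y)\le\tfrac12\E\big(|\Pi_kx|^2+|\Pi_ky|^2\big)=1 .
\]
The factor by which a matrix changes area depends only on the plane. Hence $\tau_k(x,y)$ is nonincreasing in $k$, and $\max\tau_k$ is submultiplicative. Suppose that $\tau_k(x,y)=1$ for all $k$. Then $|\Pi_kx|^2=|\Pi_ky|^2$ as polynomials in the Gaussian variables. Comparing coefficients gives $|Vx|=|Vy|$ for every finite product $V$ of the matrices $D$ and $H$. By (R3) the matrices $V^\top V$ span $\mathbb S^n$, so $xx^\top=yy^\top$, a contradiction. By compactness, $\max\tau_k<1$ for some $k$. The two largest singular values of $\Pi_k$ therefore satisfy $\E\sigma_1\sigma_2\lesssim e^{-ck}$ for some $c>0$. They also satisfy $\E\sigma_1^2\le n$.

Let $\sigma_1\xi_1\xi_2^\top$ be the leading term of the singular value decomposition of $\Pi_k$. Since $g$ is even, homogeneous and in $C^{1/2}$,
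\[
\big|g(\Pi_kx)-\sigma_1^2g(\xi_1)(\xi_2^\top x)^2\big|\lesssim\sigma_1(\sigma_1\sigma_2)^{1/2}\qquad(|x|\le1).
\]
By Cauchy--Schwarz, $\cP^kg=Q_k+\varphi_k$, where $Q_k$ is a quadratic form and $|\varphi_k|\lesssim e^{-ck/2}$ on the unit ball. Homogeneity also gives $\|\cP^kg\|_{C^\gamma}\lesssim\E\sigma_1^2\,\|g\|_{C^\gamma}$. So $Q_k$ and $\varphi_k$ are bounded in $C^\gamma$ for each noninteger $\gamma<j$. By interpolation, $\varphi=\sum_{k\ge0}\varphi_k$ converges in all of these spaces. Each function $\cP\varphi_k-\varphi_{k+1}=Q_{k+1}-\cP Q_k$ is a quadratic form, and hence so is $\cP\varphi-\varphi+g$. The quadratic case now gives \eqref{eq:poisson}.

For $|x|=1$, telescoping gives
\[
\E\big[|\Pi_kx|^2\log|\Pi_kx|\big]=\sum_{i<k}\cP^ig_3(x)=k\bar g_3+O(1).
\]
Thus $v$ exists and equals $\bar g_3$. By Jensen's inequality, $g_3(x)\ge0$, with equality only if $|Mx|$ is constant, that is, $Hx=0$. If $\sum_{i<n}\cP^ig_3(x)=0$, continuity gives $HD^ix=0$ for all $i<n$. These vectors $x$ form a proper subspace invariant under $D$ and $H$, so $x=0$. Hence $\sum_{i<n}\cP^ig_3\gtrsim|\cdot|^2$, which gives $v>0$. It also shows that $|\Pi_nx|$ is not almost surely $1$ for any unit $x$. Since $\E|\Pi_nx|^2=1$, the last claim follows by compactness.
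\end{proof}

We write $f_1,f_2,f_3$ for solutions of \eqref{eq:poisson} with sources $g_1,g_2,g_3$, where $f_1$ and $f_2$ are quadratic forms.

\section{Kalman Filtering Tools and the Regret Decomposition}\label{app:filter}

This section proves Proposition~\ref{prop:decomp} and Remark~\ref{rem:separate}. Both rely on Lemma~\ref{lem:filter}, which compares the true filter with its linearization along every path.

\subsection{Proof of Proposition~\ref{prop:decomp}}
\begin{proof}
Let $j_0=\tr(Q\bsig)=\tr(G\Sigma_w)$. Since $r$ is affine in $x$, we have $\E r(x_t,u_t)=\E r(\xh_t,u_t)$. Telescoping gives
\begin{equation}\label{eq:cost}
\sum_{t<k}\E\,c(x_t,u_t)=kj_0-\cA_k+\E|x_0|_G^2-\E|x_k|_G^2 .
\end{equation}
Under open-loop control, $\operatorname{Cov}(x_t)=\bsig$ for all $t$. Comparing with the zero action, we get $0\le J_T(\pi^{OL})-(T+1)j_0\le|\mu|_G^2$. Taking $k=T+1$ in \eqref{eq:cost} proves the lower bound in \eqref{eq:reduce}.

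For the upper bound, choose $c_0>0$ with $c(x,u)\ge c_0|x|^2$. Let $k\le T$ be the last time at which $\E|x_k|^2\le\max(\E|x_0|^2,j_0/c_0)$. Each later stage costs at least $j_0$. By \eqref{eq:cost}, $J_T(\pi)\ge Tj_0-\cA_k-O(1)$, as required.

Equation \eqref{eq:decomp} follows by summing \eqref{eq:square} and using
\[
\E\big[|\xh_{t+1}|_W^2\mid\cF_t\big]=|A\xh_t+Bu_t|_W^2+|h_t|_W^2 .
\]
Lemma~\ref{lem:filter}(i) gives $\cS_k\ge0$. For $0\le\eps\le1$ it also gives $\cS_k\gtrsim\langle\phi(|Lu|)\rangle$, because $W\succ0$ and $|Lu|\lesssim|C^\top u|$.

The function $\phi$ is increasing and convex on $[0,\infty)$, and $\phi(ty)\le\max(t^2,t^4)\phi(y)$. By (R2), $|Kx|\lesssim|LKx|$, and so $|u|\lesssim|Lu|+|u-Kx|$. Therefore
\[
\tot{\phi(|u|)}\lesssim\cS_k+\tot{\phi(|u-K\xh|)}.
\]
For a fixed $\rho\in(\rho(A),1)$, equation \eqref{eq:filter} gives $|\xh_t|\lesssim\rho^t|\mu|+\sum_{j<t}\rho^{t-j}(1+|Z_j|)|u_j|$. Jensen's inequality and the independence of $Z_j$ and $u_j$ yield $\langle\phi(|\xh|)\rangle\lesssim1+\langle\phi(|u|)\rangle$. This proves \eqref{eq:coercive}.
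\end{proof}

\subsection{Proof of Remark~\ref{rem:separate}}
\begin{proof}
For any system, let $P$ be the stationary solution of the fully observed Riccati equation, $K_\infty$ its gain, $N_\infty=R+B^\top PB$ and $\Gamma=G-P$. That equation is equivalent to
\begin{equation}\label{eq:lqr}
\cM_{0,\Gamma}(x,u)=|u-K_\infty x|^2_{N_\infty}.
\end{equation}
In the example, $\Gamma>0$, $K_\infty=(0,k_\infty)^\top$ and $N_\infty=\operatorname{diag}(1,1+P)$. Writing $u=(u',u'')$, we obtain
\[
\cA_k=\Gamma\mu^2-\Gamma\E\xh_k^2+\tot{\Gamma h^2-u'^2-(1+P)(u''-k_\infty\xh)^2}.
\]
Let $s\Gamma A^2\bsig^2=1+\eps'$ with small $\eps'>0$. By Lemma~\ref{lem:filter}(i), the last term is at most
\[
k\sup_{y\ge0}\Big(\frac{(1+\eps')y}{1+s\lambda_0y}-y\Big)=O(k\eps'^2).
\]
Conversely, play $u'=\gamma\sqrt{\eps'}$ and $u''=k_\infty\xh$. Then $\E\xh_k^2=O(1)$, and Lemma~\ref{lem:filter}(ii) gives $\Gamma h^2-u'^2\ge\gamma^2\eps'^2(1-O(\gamma^2))$. Choose a small constant $\gamma$ and apply \eqref{eq:reduce}, whose proof did not use regularity. Finally, $\Gamma$ is feasible at $\eps'=0$, and by Lemma~\ref{lem:filter}(i) any feasible $W$ forces $\cA_k\le|\mu|_W^2$. Hence $\eps'=\eps$.
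\end{proof}

\subsection{Lemmas}

\begin{lemma}\label{lem:filter}
The following bounds hold along every path, for every system.
\begin{enumerate}[label=(\roman*)]
\item Let $\lambda_0=\lambda_{\min}(\Sigma_w)/(1+\|A\|)^2$. If $Y\succeq A^\top YA$, then
\[
\sum_{t<k}|h_t|_Y^2\le\sum_{t<k}\frac{s|Lu_t|_Y^2}{1+s\lambda_0|C^\top u_t|^2}.
\]
\item Fix $\rho\in(\rho(A),1)$ and a bounded range for $s$. Then $|h_t|\lesssim\min(1,|u_t|)$ and
\[
|d_t|\lesssim|u_t|\sum_{j\le t}\rho^{t-j}\min(1,|u_j|^2)\lesssim|u_t| .
\]
For any numbers $\xi_t\ge|u_t|$ and $i\in\{0,1\}$, it follows that
\begin{equation}\label{eq:mismatch}
\sum_{t<k}\xi_t^i|d_t|\lesssim\sum_{t<k}\xi_t^{i+1}\min(1,\xi_t^2).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The matrix $\Delta_t$ is a deterministic function of past actions and does not involve $B$ or $\mu$. To compute it, we may take the actions to be deterministic and the state process to be stationary and uncontrolled. For $\mathbf y=(y_j)_{j<t}$, Gaussian conditioning gives
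\[
\Delta_t=\operatorname{Cov}(x_t,\mathbf y)\operatorname{Cov}(\mathbf y)^{-1}\operatorname{Cov}(\mathbf y,x_t),\qquad
\operatorname{Cov}(x_t,y_j)=A^{t-1-j}Lu_j .
\]
The state has spectral density $(zI-A)^{-1}\Sigma_w(zI-A)^{-*}\succeq\lambda_0I$ on $|z|=1$. Hence $\operatorname{Cov}(\mathbf y)\succeq\operatorname{diag}(1/s+\lambda_0|C^\top u_j|^2)$. It follows that $\Delta_t\preceq\Delta_t^+$, where $\Delta^+$ solves the recursion in \eqref{eq:filter} with $h_t$ replaced by $h_t^+=\sqrt s\,Lu_t/(1+s\lambda_0|C^\top u_t|^2)^{1/2}$. Now
\[
\sum_{t<k}|h_t|_Y^2=\tr(Y\Delta_k)+\sum_{t<k}\tr\big((Y-A^\top YA)\Delta_t\big),
\]
and the same identity holds for $(h^+,\Delta^+)$. Both $Y$ and $Y-A^\top YA$ are positive semidefinite, so (i) follows.

(ii) The bound on $h_t$ follows from \eqref{eq:filter} and $0\preceq\Sigma_t\preceq\bsig$. It implies $\|\Delta_t\|\lesssim\sum_{j<t}\rho^{t-j}\min(1,|u_j|^2)$. The formula for $h_t$ also gives $|d_t|\lesssim|u_t|\big(\|\Delta_t\|+\min(1,|u_t|^2)\big)$. For \eqref{eq:mismatch}, bound $\xi_t^{i+1}\min(1,\xi_j^2)$ by $\xi_t^{i+1}\min(1,\xi_t^2)+\xi_j^{i+1}\min(1,\xi_j^2)$ and sum the geometric series.
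\end{proof}

\section{Test Functions on the Logarithmic Scale}\label{app:test}

This section makes \eqref{eq:flow} rigorous. Lemma~\ref{lem:expand} expands the Bellman operator on a family of test functions, and Lemma~\ref{lem:profile} selects two members of that family. The expansion is carried to third order because the third-order terms, once identified, are odd in $\theta$. Their effect on the number of scales then cancels, which is why Theorem~\ref{thm:main} has no polynomial prefactor.

Let $\eps>0$ and $\Lambda\ge1$. A $C^3$ function $\theta:\R\to\R$ is a \emph{$\Lambda$-profile} if $\delta=(\eps+\theta^2)^{1/2}$ satisfies
\[
\delta\le\frac1{20\Lambda},\qquad|\theta^{(j)}|\le\Lambda\delta^{j+1}\quad(j=1,2,3).
\]
Since $|\delta'|\le|\theta'|$, the function $1/\delta$ is then $\Lambda$-Lipschitz and $\log\delta$ is $\frac1{20}$-Lipschitz. In expressions involving $x$, functions of $\ell$ are evaluated at $\ell=\log|x|$. Given $f_4,\dots,f_7\in\cH_1$, define
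\[
\Omega(x)=\theta|x|^2+\big(\eps f_1+\theta^2f_2+\theta'f_3\big)(x)+\big(\eps\theta f_4+\theta^3f_5+\theta\theta'f_6+\theta''f_7\big)(x)
\]
and $u_\theta(x)=(K+\theta K_1)x$, both extended by zero at $x=0$. With $x^+=Ax+Bu+(\sqrt s\,Lu+d)Z$, set
\[
\cB(x,u,d)=\eps s_*|Lu|_W^2-|u-Kx|_N^2+\E\,\Omega(x^+)-\Omega(x).
\]
For $\Phi_0=|\cdot|_W^2+\Omega$, equations \eqref{eq:filter} and \eqref{eq:square} give
\begin{equation}\label{eq:drift}
\E\big[r(\xh_t,u_t)+\Phi_0(\xh_{t+1})-\Phi_0(\xh_t)\mid\cF_t\big]=\cB(\xh_t,u_t,d_t)+|h_t|_W^2-s|Lu_t|_W^2 .
\end{equation}

\begin{lemma}\label{lem:expand}
There are $f_4,\dots,f_7\in\cH_1$ and $a_4,\dots,a_7\in\R$, depending only on the system, with the following property. For a $\Lambda$-profile, put
\[
\varrho=a\eps+b\theta^2+v\theta'+a_4\eps\theta+a_5\theta^3+a_6\theta\theta'+a_7\theta'' .
\]
If $x\ne0$, $u=u_\theta(x)+e$, $|e|\le|x|$ and $|d|\le\Lambda|x|$, then
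\[
\cB(x,u,d)=\varrho|x|^2-|e|_N^2+O_\Lambda\big(\delta^{7/2}|x|^2+\delta^{1/2}|e|^2+\delta|x||d|\big).
\]
\end{lemma}
\begin{proof}
Rescaling $(x,u,d)$ and translating the profile, we may assume $|x|=1$. In this proof, $\theta$, its derivatives and $\delta$ denote their values at $0$.

\emph{Step 1: freezing the coefficients.} Put $f_\star(\xi)=f_3(\xi)+|\xi|^2\log|\xi|$. Expand each coefficient of $\Omega(\xi)$ in $\ell=\log|\xi|$ around $0$. Since $\delta(\ell)\le\delta e^{|\ell|/20}$, Taylor's theorem gives
\[
\Omega(\xi)=\theta|\xi|^2+\Omega_2(\xi)+\Omega_3(\xi)+O\big(\delta^4|\xi|^2(1+|\ell|^3)e^{|\ell|/5}\big),
\]
where
\begin{align*}
\Omega_2&=\eps f_1+\theta^2f_2+\theta'f_\star,\\
\Omega_3&=\eps\theta f_4+\theta^3f_5+\theta\theta'\big(f_6+2\ell f_2\big)+\theta''\big(f_7+\ell f_3+\tfrac12\ell^2|\xi|^2\big).
\end{align*}
The error is $O(\delta^4(1+|\xi|)^3)$, so it contributes $O(\delta^4)$ to $\cB$.

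\emph{Step 2: the quadratic terms.} Let $\tilde e=u-Kx=\theta K_1x+e$. Then
\begin{equation}\label{eq:second}
\E|x^+|^2=1+2\tilde e^\top Jx+|B\tilde e|^2+s_*|L\tilde e|^2+\eps s_*|Lu|^2+O(|d|).
\end{equation}
Since $NK_1=J$, we have $2\theta\tilde e^\top Jx-|\tilde e|_N^2=\theta^2g_2(x)-|e|_N^2$. Therefore
\begin{multline*}
\eps s_*|Lu|_W^2-|\tilde e|_N^2+\theta\big(\E|x^+|^2-1\big)\\
=-|e|_N^2+\big(\eps g_1+\theta^2g_2+\eps\theta Q_4+\theta^3Q_5\big)(x)+O\big(\delta^4+\delta^2|e|+\delta|e|^2+\delta|d|\big),
\end{multline*}
with $Q_4(x)=|Hx|^2+2\sqrt{s_*}\,(Hx)^\top WLK_1x$ and $Q_5(x)=|BK_1x|^2+s_*|LK_1x|^2$.

\emph{Step 3: the remaining terms.} With $M_1=(B+\sqrt{s_*}\,ZL)K_1$,
\[
x^+=Mx+\theta M_1x+O\big((1+|Z|)(\eps+|e|+|d|)\big).
\]
On balls centered at $0$, the $C^{3/2}$ norm of $\Omega_2/\delta^2$ and the $C^{1/2}$ norm of $\Omega_3/\delta^3$ are bounded by a fixed polynomial in the radius. Using $\delta^3\sqrt y\le\delta^4+\delta^2y$ for the second line, we get
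\begin{align*}
\E\,\Omega_2(x^+)&=\cP\Omega_2(x)+\theta\,\E\big[\nabla\Omega_2(Mx)^\top M_1x\big]+O\big(\delta^{7/2}+\delta^2(|e|+|d|)\big),\\
\E\,\Omega_3(x^+)&=\cP\Omega_3(x)+O\big(\delta^{7/2}+\delta^2(|e|+|d|)\big).
\end{align*}

\emph{Step 4: collecting terms.} The multipliers of $\eps,\theta^2,\theta',\eps\theta,\theta^3,\theta\theta',\theta''$ in $\cB$ are $(\cP f_j-f_j+g_j)(x)$ for $j=1,\dots,7$, where on the unit sphere
\begin{align*}
g_4(x)&=Q_4(x)+\E\big[\nabla f_1(Mx)^\top M_1x\big],\\
g_5(x)&=Q_5(x)+\E\big[\nabla f_2(Mx)^\top M_1x\big],\\
g_6(x)&=\E\big[\nabla f_\star(Mx)^\top M_1x+2f_2(Mx)\log|Mx|\big],\\
g_7(x)&=\E\big[f_3(Mx)\log|Mx|+\tfrac12|Mx|^2\log^2|Mx|\big].
\end{align*}
These four functions are even, are H\"older of every order below one, and do not involve $f_4,\dots,f_7$. Extend them homogeneously to members of $\cH_1$. For $j\ge4$, let $f_j$ solve \eqref{eq:poisson} with source $g_j$, and let $a_j=\bar g_j$. The seven terms then add up to $\varrho$. Finally, $\delta^2|e|\le\delta^{7/2}+\delta^{1/2}|e|^2$.
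\end{proof}

\begin{lemma}\label{lem:profile}
There is a constant $\Lambda$ with the following property. For every small $\eta>0$ and all $\eps\in(0,\eta^2]$ small enough in terms of $\eta$, there are decreasing $\Lambda$-profiles $\theta_+,\theta_-$ and numbers $\ell_+,\ell_-$ such that:
\begin{enumerate}[label=(\roman*)]
\item $|\theta_+|\le3\eta$ and $|\theta_-|\le2\eta$;
\item $\theta_\pm(-\ell_\pm)=\eta/2$, $\theta_\pm(0)=-\eta/2$ and $\ell_\pm=\kappa/(2\sqrt\eps)+O_\eta(1)$;
\item wherever $|\theta_\pm|\le2\eta$, we have $\varrho=\mp(1+O(\eta))\,\Xi$, with $\Xi=b\eta^{-3/2}\delta^{7/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Regard $\delta$ and $\Xi$ as functions of $\theta$, and define
\[
F_2=a\eps+b\theta^2,\qquad F_3=a_4\eps\theta+a_5\theta^3+\Big(\frac{2a_7b}{v^2}-\frac{a_6}{v}\Big)\theta F_2,\qquad F_\pm=F_2+F_3\pm\Xi .
\]
Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-2,2]$ and vanishes outside $(-3,3)$. Let $\theta_\pm$ solve
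\[
v\theta'=-\chi(\theta/\eta)F_\pm(\theta),\qquad\theta(0)=-\eta/2 .
\]
Then $|\theta_\pm|\le3\eta$ and $\delta\le4\eta$. For $j=0,1,2$, the $j$th derivative in $\theta$ of the right-hand side is $O(\delta^{2-j})$, uniformly in $\eta$. So $\theta_\pm$ are $\Lambda$-profiles for a fixed $\Lambda$ and all small $\eta$.

On $|\theta|\le\eta/2$ we have $|F_3|/F_2=O(\eta)$. On the same interval, $\Xi/F_2\le2^{-3/2}+o(1)$ as $\eps\to0$, as one sees by treating $|\theta|\le\eps^{1/4}$ and $|\theta|>\eps^{1/4}$ separately. Hence $F_\pm\ge F_2/2$ there. Both solutions are therefore decreasing and cross this interval. At $|\theta|=2\eta$ we have $F_-\le(4-2^{7/2}+O(\eta)+o(1))b\eta^2<0$. So $\theta_-$ is trapped between two zeros of $F_-$ in $(-2\eta,2\eta)$. This proves (i).

On $|\theta|\le\eta/2$ we also have $1/F_\pm=1/F_2-F_3/F_2^2+O_\eta(\delta^{-1/2})$. The middle term is odd in $\theta$, and the integral of the last term is $O_\eta(1)$. The crossing length is therefore
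\[
\ell_\pm=v\int_{-\eta/2}^{\eta/2}\frac{d\theta}{F_\pm}=v\int_{-\eta/2}^{\eta/2}\frac{d\theta}{a\eps+b\theta^2}+O_\eta(1)=\frac{\pi v}{\sqrt{ab\eps}}+O_\eta(1).
\]
This proves (ii). For $|\theta|\le2\eta$, the differential equation gives
\[
\theta\theta'=-\theta F_2/v+O(\delta^4+\delta\Xi),\qquad\theta''=2b\theta F_2/v^2+O(\delta^4+\delta\Xi).
\]
By the choice of $F_3$, we get $\varrho=\mp\Xi+O(\delta^4+\delta\Xi)$, which proves (iii).
\end{proof}

Note that $\delta^{7/2}=O(\eta^{3/2}\Xi)$. For small $\eta$, the term $\Xi$ therefore dominates the first error term in Lemma~\ref{lem:expand}. By Lemma~\ref{lem:filter}(ii), we may also take the constant $\Lambda$ so large that $|d_t|\le\Lambda|\xh_t|$ whenever $|u_t-u_\theta(\xh_t)|\le|\xh_t|$.

\section{Optimal-Control Advantage}\label{app:upper}

The profile $\theta_+$ gives a supersolution on the scales $[-\ell_+,0]$. Below these scales there is too little energy to matter. Above them, the saturation loss covers the error.

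\subsection{Proof of Proposition~\ref{prop:upper}}
\begin{proof}
Take $\theta=\theta_+$ and write $e=u-u_\theta(x)$. Until the last sentence, constants do not depend on $\eta$. We claim that there is $c>0$ such that, for small $\eta$ and $(x,u,d)=(\xh_t,u_t,d_t)$,
\begin{equation}\label{eq:super}
\cB(x,u,d)\le-c|e|^2+O\big(\exp(-2\ell_+)+\eta^2\phi(|x|)+\eta|x||d|\big).
\end{equation}
If $x=0$ or $|e|>|x|$, then $|x|+|u|+|d|\lesssim|e|$. Since $|\Omega(\xi)|\lesssim\eta|\xi|^2$, we get $\cB=-|e|_N^2+O(\eta|e|^2)$, which suffices. In all other cases Lemma~\ref{lem:expand} applies. If $\log|x|\in[-\ell_+,0]$, then $\varrho+O(\delta^{7/2})\le0$ by Lemma~\ref{lem:profile}(iii). Otherwise, $\varrho+O(\delta^{7/2})=O(\eta^2)$ and $|x|^2\le\exp(-2\ell_+)+2\phi(|x|)$. This proves \eqref{eq:super}.

For small $\eta$ we have $\Phi_0\ge0$, because $W\succ0$. Sum \eqref{eq:drift}, and apply \eqref{eq:super} and \eqref{eq:mismatch} with $\xi_t=\omega_t$. This gives
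\[
\cA_k\le O\big(1+k\exp(-2\ell_+)\big)+O(\eta)\tot{\phi(\omega)}-c\tot{|e|^2}-\cS_k .
\]
We have $\phi(|u-K\xh|)\lesssim|e|^2+\eta^2\phi(\omega)$. For small $\eta$, \eqref{eq:coercive} therefore gives $\langle\phi(\omega)\rangle\lesssim1+\cS_k+\langle|e|^2\rangle$, and the two negative terms absorb the term of order $\eta$. Fixing such an $\eta$ and using Lemma~\ref{lem:profile}(ii), we conclude that $\cA_k\lesssim1+k\exp(-\kappa/\sqrt\eps)$.
\end{proof}

\section{Multiscale Probing Policy}\label{app:lower}

The profile $\theta_-$ gives a positive drift, but that drift vanishes at $x=0$ and ignores saturation. We add one term that makes probing profitable near $0$, and another that lets the policy rest before the filter saturates.

\subsection{Proof of Proposition~\ref{prop:lower}}
\begin{proof}
Let $m_1\in(0,1)$. It will be chosen last, and no constant depends on it until then. Set
\[
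m_0=m_1e^{-\ell_-},\qquad\theta(\ell)=\theta_-(\ell-\log m_1),\qquad\beta=\eta^2 .
\]
For a function $\Phi$, write $\cD\Phi=\E[r(\xh_t,u_t)+\Phi(\xh_{t+1})-\Phi(\xh_t)\mid\cF_t]$, and abbreviate $(\xh_t,u_t,d_t)$ to $(x,u,d)$.

\emph{Step 1: two boundary terms.} Define
\[
\psi_0(x)=(m_0/|x|)^\beta,\qquad\psi_1(x)=(|x|/m_1)^\beta,\qquad V_i(x)=\psi_i(x)\big(|x|^2+2\theta f_2(x)\big),
\]
with $V_i(0)=0$ and $\psi=\psi_0+\psi_1$. For small $\eta$, we have $\frac12\psi_i|x|^2\le V_i\le2\psi_i|x|^2$. We claim that for $x\ne0$ and $u=u_\theta(x)$,
\begin{equation}\label{eq:Vdrift}
\E V_i(x^+)-V_i(x)=\psi_i(x)\Big[\big(2b\theta+O(\eta^2)\big)|x|^2+O(|x||d|)\Big].
\end{equation}
To see this, rescale so that $|x|=1$. Since $\beta+|\theta'|\lesssim\eta^2$ everywhere,
\[
V_i(\xi)/\psi_i(x)=|\xi|^2+2\theta(0)f_2(\xi)+O\big(\eta^2(1+|\xi|)^3\big).
\]
By \eqref{eq:second}, $\E|x^+|^2=1+2\theta g_2(x)+O(\eta^2+|d|)$. Also, $\E f_2(x^+)=\cP f_2(x)+O(\eta+|d|)$. Now \eqref{eq:poisson} gives \eqref{eq:Vdrift}.

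\emph{Step 2: steering.} Let $\Phi_1=\Phi_0+\lambda(V_0-V_1)$ with $\lambda\in(0,1)$. Combine \eqref{eq:drift}, Lemmas~\ref{lem:expand} and~\ref{lem:profile}, and \eqref{eq:Vdrift}, noting that $|h_t|_W^2-s|Lu|_W^2=O(|u||d|)$. For $u=u_\theta(x)$ and small $\eta$, this gives
\[
\cD\Phi_1\ge\Big[\frac\Xi2+\lambda\psi_0\big(2b\theta-O(\eta^2)\big)+\lambda\psi_1\big(-2b\theta-O(\eta^2)\big)\Big]|x|^2-O\big((1+\psi)|x||d|\big).
\]
Fix $\eta$ so small that, in addition, the two $O(\eta^2)$ terms are at most $b\eta$ and $\Phi_0\gtrsim|x|^2$. From now on, constants may depend on $\eta$. We bound the bracket in three regions.
\begin{itemize}
\item If $|x|\le m_0$, then $\theta\ge\eta/2$. The first term is $\gtrsim1$, the second is nonnegative, and the third is $O(\lambda)$.
\item If $|x|\ge m_1$, then $\theta\le-\eta/2$. The same bounds hold with the last two terms exchanged.
\item Otherwise, let $y$ be the distance from $\log|x|$ to $\{\log m_0,\log m_1\}$. Then $1/\delta\le2/\eta+\Lambda y$, so $\Xi\gtrsim(1+y)^{-7/2}\gtrsim e^{-\beta y}\ge\psi/2$. The last two terms are $O(\lambda\psi)$.
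\end{itemize}
We can therefore fix a small $\lambda$ and $c>0$ such that
\begin{equation}\label{eq:steer}
\cD\Phi_1\ge c\min(1,\psi)|x|^2-O\big((1+\psi)|x||d|\big)\qquad\text{when }u=u_\theta(x).
\end{equation}
We take $\lambda$ small enough that also $\Phi_1\ge0$ on $|x|\le m_1$.

\emph{Step 3: resting.} Let $Y=A^\top YA+I$, and define
\[
\Phi_2=-|\cdot|_Y^2,\qquad\mathcal O=\{\Phi_1<\Phi_2\},\qquad\Phi=\max(\Phi_1,\Phi_2).
\]
The set $\mathcal O$ does not meet the ball $|x|\le m_1$. For $|x|\ge m_1$ we have $\Phi_1\le(O(1)-\lambda\psi_1/2)|x|^2$. Hence $|x|\lesssim m_1$ outside $\mathcal O$, and $\Phi\le O(1)$ everywhere. At a resting step,
\[
\cD\Phi\ge\cD\Phi_2=|x|^2\ge m_0^2 .
\]
At every other step $\Phi(x)=\Phi_1(x)$, so $\cD\Phi\ge\cD\Phi_1$.

\emph{Step 4: probing.} Let $\gamma_0\le\gamma_1\le1$ and $\alpha=\gamma_1m_0$. All actions of $\pi^{MS}$ are $O(m_1)$, so $|d_t|\lesssim m_1^2|u_t|$ by Lemma~\ref{lem:filter}(ii). If $m_1$ is below a constant, then $|h_t|\gtrsim\alpha$ at each probing step. By convexity and the symmetry of $Z$,
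\[
\E|x^+|^{2-\beta}\ge\E|h_tZ|^{2-\beta}\gtrsim\alpha^{2-\beta}.
\]
Apart from those involving $V_0$, all terms of $\cD\Phi_1$ are $O(\alpha^2)$. So for some $c'>0$,
\[
\cD\Phi_1\ge\alpha^2\Big(\lambda\gamma_1^{-\beta}\big[c'-2(\gamma_0/\gamma_1)^{2-\beta}\big]-O(1)\Big),
\]
with constants independent of $\gamma_0$ and $\gamma_1$. Fix first the ratio $\gamma_0/\gamma_1$ and then $\gamma_1$ so small that $\cD\Phi_1\ge\alpha^2$.

\emph{Step 5: summation.} At a steering step, $\gamma_0m_0<|x|\lesssim m_1$. Thus $\psi\lesssim1$ and $\min(1,\psi)|x|^2\gtrsim m_0^2+|x|^4/m_1^2$. Put $\xi_t=0$ at resting steps and $\xi_t=\omega_t$ at the others. By \eqref{eq:steer} and Steps 3 and 4, there is $c''>0$ such that at every step
\[
\cD\Phi\ge c''\big(m_0^2+\xi_t^4/m_1^2\big)-O(\xi_t|d_t|).
\]
By \eqref{eq:mismatch}, $\langle\xi|d|\rangle\lesssim\langle\xi^4\rangle$. Now fix $m_1$, independently of $\eps$, so small that $c''\langle\xi^4\rangle/m_1^2$ absorbs this error. Then
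\[
\cA_k\ge c''km_0^2+\Phi(\mu)-\E\Phi(\xh_k)\ge c''km_0^2-O(1).
\]
Lemma~\ref{lem:profile}(ii) gives $m_0^2=\Theta(e^{-\kappa/\sqrt\eps})$, which finishes the proof.
\end{proof}

\section{Certainty Equivalence and Fixed Gains}\label{app:fixed}

A policy with a linear advantage must stay close to the gain $K$, and this excludes CE. For a fixed gain close to $K$, we show that $c/\eps$ consecutive scales can hold only a small part of the energy. Most of the energy must then lie at exponentially small amplitudes.

In this section $e_t=u_t-K\xh_t$ and $\cV=\langle|\xh|^2\rangle$. For small $\eps>0$, equations \eqref{eq:decomp}, \eqref{eq:coercive} and \eqref{eq:mismatch} give a constant $c>0$ with
\begin{equation}\label{eq:budget}
\cA_k+c\Big(\E|\xh_k|^2+\tot{|e|^2+\phi(\omega)+\omega|d|}\Big)\le O(1+\eps\cV).
\end{equation}
Lemma~\ref{lem:flux} below applies to every policy with $(D',H')=(D,H)$ and $\nu_t\lesssim|e_t|+\eps|\xh_t|+|d_t|$. By Cauchy--Schwarz, its error term then satisfies
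\begin{equation}\label{eq:err}
\cE\lesssim1+\E|\xh_k|^2+\tot{|e|^2+\omega|d|}+\eps\cV+\big(\cV\tot{|e|^2}\big)^{1/2}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:ce}}
\begin{proof}
Let $P_t$ solve the fully observed Riccati recursion with $P_{T+1}=0$, and let $N_t=R+B^\top P_{t+1}B$. Completing squares shows that $J_T(\pi)$ equals $\sum_{t\le T}\E|u_t-K_t^{CE}x_t|^2_{N_t}$ plus a term independent of $\pi$. As in \citet{mz2026}, it follows that
\begin{equation}\label{eq:ce}
R_T(\pi^{CE},\pi^{OL})=\sum_{t\le T}\E\tr\big((K_t^{CE})^\top N_tK_t^{CE}\Delta_t\big)\ge0 .
\end{equation}
The differences $P_t-P$ and $K_t^{CE}-K_\infty$ are exponentially small in $T-t$, and $\rho(A+BK_\infty)<1$ \citep{hager1976}. Since $h_t$ is bounded, $\E|\xh_t|^2=O(1)$ for $t\le T+1$. Take $k=T+1$. Then \eqref{eq:ce} is $O(\cV)$, so it remains to bound $\cV$. By \eqref{eq:cost} and \eqref{eq:ce}, $\cA_k\ge-O(1)$. Hence \eqref{eq:budget} and \eqref{eq:err} give
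\[
\tot{|(K_\infty-K)\xh|^2}\lesssim1+\tot{|e|^2}\lesssim1+\eps\cV,\qquad\cE\lesssim1+\sqrt{\cV}+\sqrt\eps\,\cV .
\]

We claim that $K_\infty\ne K$. Otherwise \eqref{eq:lqr} gives $\Gamma-A^\top\Gamma A=K^\top N_\infty K$. Comparing with \eqref{eq:blocks}, we get $\Gamma\succ0$. Evaluating \eqref{eq:square} and \eqref{eq:lqr} at $u=Kx$ gives $\Gamma-D^\top\Gamma D=W-\cL W$. Taking the trace against $X$ yields $\tr(H^\top\Gamma HX)=0$, which contradicts $H\ne0$.

Now apply Lemma~\ref{lem:flux}(i) with $Y=(K_\infty-K)^\top(K_\infty-K)$. It gives $\cV\lesssim1+\sqrt\cV+\sqrt\eps\,\cV$. So $\cV=O(1)$ for small $\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}
\begin{proof}
Let $g$ be the limit superior in the theorem, and assume $g>0$. By \eqref{eq:reduce}, there are times $k$ at which $\cA_k\ge gk/2$ and $\cA_k$ is arbitrarily large. Fix one at which $\cA_k$ is large enough to absorb the constant term in \eqref{eq:budget}. Then
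\begin{equation}\label{eq:small}
1+gk+\E|\xh_k|^2+\tot{|e|^2+\phi(\omega)+\omega|d|}\lesssim\eps\cV .
\end{equation}

\emph{Step 1: the gain is close to $K$.} Let $\tau=\|K'-K\|$. We show that $\tau^2\lesssim\eps$, and may assume $\tau>0$. By \eqref{eq:err} and \eqref{eq:small}, $\cE\lesssim\sqrt\eps\,\cV$. With $\xi_t=|(K'-K)\xh_t|$, Lemma~\ref{lem:flux}(i) gives $\langle\xi^2\rangle\gtrsim\tau^2\cV$.

Recall that $e_t=(K'-K)\xh_t+\zeta_t$. If $\alpha=0$ or $\xi_t\notin[\alpha/2,2\alpha]$, then $\xi_t\le2|e_t|$. Otherwise, with $m=\alpha/(2\tau)$, we have $|\xh_t|\ge m$ and $\xi_t^2\le\tau^2\min(|\xh_t|^2,16m^2)$. For $l=\eps^{-1/4}$, these bounds imply
\[
\xi_t^2\le\tau^2|\xh_t|^2\big(\mathbf 1\{0\le\log(|\xh_t|/m)\le l\}+16e^{-2l}\big).
\]
Lemma~\ref{lem:flux}(ii) now gives $\tau^2\cV\lesssim\eps\cV+\tau^2\eps^{1/4}\cV$. Hence $\tau^2\lesssim\eps$, and consequently $\langle|\zeta|^2\rangle\lesssim\eps\cV$.

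\emph{Step 2: the probes are a small perturbation.} Take $D'=A+BK'$ and $H'=\sqrt s\,LK'$ in Lemma~\ref{lem:flux}. Then $\iota\lesssim\sqrt\eps$ and $\nu_t\lesssim|\zeta_t|+|d_t|$. We claim that the new error term satisfies $\cE\lesssim\eps\cV$. By \eqref{eq:small} and Step 1, it suffices to prove
\begin{equation}\label{eq:cross}
\tot{|\zeta||\xh|}\lesssim\eps\cV .
\end{equation}
We have $|\zeta_t|\lesssim\omega_t$. If $\alpha>1$, then $\omega_t\gtrsim1$ whenever $\zeta_t\ne0$. So $|\zeta_t||\xh_t|\lesssim\phi(\omega_t)$, and \eqref{eq:cross} follows.

Let $\alpha\le1$. The strict inequality $\max_{|x|=1}\E|\Pi_nx|<1$ of Lemma~\ref{lem:poisson} persists for the loop $D'+ZH'$ when $\eps$ is small. Products of independent copies of this loop therefore decay geometrically in mean. Variation of constants gives $\langle|\xh|\rangle\lesssim1+\langle|\zeta|+|d|\rangle$. For any $\gamma>0$, \eqref{eq:mismatch} gives
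\[
\tot{|d|}\lesssim\tot{\omega\min(1,\omega^2)}\le\gamma\tot{\omega}+O_\gamma\big(\tot{\phi(\omega)}\big).
\]
Since $\omega\lesssim|\xh|+|\zeta|$, a small constant $\gamma$ yields $\langle|\xh|\rangle\lesssim\langle|\zeta|\rangle+\eps\cV$. Multiplying by $\alpha$ and using $\alpha|\zeta_t|=|\zeta_t|^2$ proves \eqref{eq:cross}.

\emph{Step 3: most of the energy is at small scales.} Let $l=\gamma/\eps$. By Lemma~\ref{lem:flux}(ii), the contribution to $\cV$ of the event $e^{-l}\le|\xh_t|\le1$ is $O(\gamma+\sqrt\eps+\eps/\gamma)\cV$. The contribution of $|\xh_t|>1$ is at most $2\langle\phi(\omega)\rangle=O(\eps\cV)$. For a small constant $\gamma$ and small $\eps$, these add up to at most $\cV/2$. Hence $\cV\le2ke^{-2\gamma/\eps}$. By \eqref{eq:small}, $g\lesssim\eps e^{-2\gamma/\eps}$, which proves the theorem.
\end{proof}

\subsection{Lemmas}

\begin{lemma}\label{lem:flux}
Let $\iota=\|D'-D\|+\|H'-H\|$ be below a small constant. Suppose that
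\[
|\xh_{t+1}-(D'+Z_tH')\xh_t|\le(1+|Z_t|)\nu_t
\]
with $\nu_t$ measurable with respect to $\cF_t$. Put $\cE=1+\E|\xh_k|^2+\langle\nu(|\xh|+\nu)\rangle$.
\begin{enumerate}[label=(\roman*)]
\item If $\iota=0$, then $\langle|\xh|_Y^2\rangle=\tr(YX)\cV+O(\|Y\|\cE)$ for all $Y\in\mathbb S^n$.
\item For every interval $\mathcal I$ of length $l\ge1$,
\[
\tot{|\xh|^2\,\mathbf 1\{\log|\xh|\in\mathcal I\}}\lesssim l\,\cE+(\iota+1/l)\cV .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\cP'f(x)=\E f((D'+ZH')x)$. If $\Psi(0)=0$ and $|\nabla\Psi(x)|\lesssim|x|$, then telescoping $\E\Psi(\xh_t)$ gives
\begin{equation}\label{eq:tele}
\big|\tot{(\cP'\Psi-\Psi)(\xh)}\big|\lesssim\cE .
\end{equation}
For (i), normalize $\|Y\|=1$ and apply \eqref{eq:tele} to the quadratic solution of \eqref{eq:poisson}.

For (ii), recall that $1$ is a simple eigenvalue of $\cL$. So there are a real $\rho'$ and $U'=I+O(\iota)\succ0$ with $\cP'|\cdot|_{U'}^2=\rho'|\cdot|_{U'}^2$. Let $\ell_0$ be the midpoint of $\mathcal I$. Put $F(\ell)=\pm1+\tanh((\ell-\ell_0)/l)$, with the sign chosen so that $(\rho'-1)F\ge0$. Define
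\[
\Psi(x)=F(\log|x|)\,|x|_{U'}^2+F'(\log|x|)\,f_3(x).
\]
Then $|\nabla\Psi(x)|\lesssim|x|$. We have $F'=O(1/l)$ and $F''=O(1/l^2)$, so Taylor's theorem gives
\[
\cP'\Psi(x)-\Psi(x)=(\rho'-1)F\,|x|_{U'}^2+F'\,(g_3+\cP f_3-f_3)(x)+O\big(\iota/l+1/l^2\big)|x|^2 .
\]
The first term is nonnegative, and the second equals $vF'|x|^2$. Since $F'\ge0$ everywhere and $F'\gtrsim1/l$ on $\mathcal I$, the claim follows from \eqref{eq:tele}.
\end{proof}

\end{document}
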